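# A Short Proof of the Iida–Uno Reduction for the Collapsing Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Iida and Uno reduced the collapsing knapsack problem, given a nonempty feasible solution, to a 0–1 knapsack problem with small coefficients. This note proves their reduction correct by counting the items packed and the items left out. The coefficients are unchanged and no case distinction is needed. The same count covers the refinement for a bounded number of packed items, which they stated without proof. We also make precise a restricted sense in which the coefficients of the basic reduction are minimal.

## 1. Introduction

The 0–1 knapsack problem (KP) asks for a most profitable set of items whose weight is within a fixed capacity. In the collapsing knapsack problem (CKP) of Posner and Guignard [5], the capacity depends on how many items are chosen. Let $N=\{1,\dots,n\}$ with $n\ge2$, and let item $i$ have a positive integer weight $a_i$ and a positive integer profit $c_i$. We write $a(S)=\sum_{i\in S}a_i$, and likewise for other coefficients. The problem is

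$$
\begin{aligned}
\text{(CKP)}\quad&\text{maximize}&&c(S)\\
&\text{subject to}&&a(S)\le b(|S|),\quad \emptyset\ne S\subseteq N.
\end{aligned}\tag{1.1}
$$

The capacities $b(1),\dots,b(n)$ are nonnegative integers. They are usually nonincreasing, but we do not require this. Like Iida and Uno [3], we assume that a feasible set exists, since otherwise nothing can be packed. The optimal value is denoted by $z$.

Pferschy, Pisinger and Woeginger [4] turned CKP into KP by adding one auxiliary item for each possible value of $|S|$. Iida and Uno [3] kept this design and made the coefficients much smaller. Iida [2] later used CKP as an intermediate step in reducing cardinality-constrained problems to KP. For an exact method based on integer programming, see Della Croce et al. [1].

The next section gives a shorter proof for the reduction of [3]. The construction and the weight estimates come from [3, 4], although no result of those papers is assumed. What we add is the treatment of profits: we compare a solution with the set of *all* original items, whether or not that set fits, and this bounds the number of items left out.

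## 2. Another Proof

We first recall the construction. Fix $m\in N$ such that no feasible set has more than $m$ items; $m=n$ is always allowed. Fix also an integer $L\le z$. Let $\operatorname{amin}(k)$ be the least total weight of $k$ items, and let $q$ be the least total profit of $n-m+1$ items. Put

$$
\begin{aligned}
A&=\max\Big\{0,\ \max_{1\le k<n}\{b(k)-\operatorname{amin}(k+1)\}+1\Big\},\\
B&=(2m-1)A+\max_{j\ne k}\{b(j)+b(k)\}+1,\\
C&=\max\{0,\ c(N)-q-L+1\}.
\end{aligned}
$$

The resulting KP, called SKP, has capacity $B$. Its weights $\alpha$ and profits $\gamma$ are

$$
\begin{aligned}
\alpha_i&=a_i+A,&\gamma_i&=c_i+C&&(i\in N),\\
\alpha_{n+k}&=B-r_k,&\gamma_{n+k}&=(n-k+1)C+q&&(1\le k\le m),
\end{aligned}\tag{2.1}
$$

where $r_k=kA+b(k)\ge0$ is the room that item $n+k$ leaves in the knapsack. As in [4], the items of $N$ are *small* and the others are *large*. A *packing* is a set $X$ of items with $\alpha(X)\le B$.

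In [3], $L$ is the profit of a known feasible set and is called cmin, while $c(N)-q$ is written $\operatorname{cmax}(m-1)$. The choice $m=n$ gives exactly the basic reduction of that paper. For nonincreasing $b$, the choice $m=\max\{k:\operatorname{amin}(k)\le b(k)\}$ gives exactly its refinement.

Write $P=(n+1)C+q$. For $S\subseteq N$ with $1\le|S|\le m$, write $S^+=S\cup\{n+|S|\}$.

**Theorem** (after Iida and Uno, 2002). *For every $V\ge L$, the map $S\mapsto S^+$ is a bijection from the feasible sets of CKP with profit $V$ onto the packings of SKP with profit $P+V$. In particular, the optimal packings of SKP are precisely the sets $S^+$ with $S$ optimal in CKP.*

*Proof.* The definitions of $A$, $B$ and $C$ give, respectively,

$$
A+\operatorname{amin}(k+1)>b(k)\ \ (k<n),\qquad B>r_j+r_k\ \ (j<k\le m),\qquad P+L>nC+c(N)=\gamma(N).\tag{2.2}
$$

By (2.1), $\alpha(S^+)=B+a(S)-b(|S|)$ and $\gamma(S^+)=P+c(S)$. Thus $S^+$ is a packing exactly when $S$ is feasible, and the profit is shifted by $P$. Since $P+V>\gamma(N)$, it remains to show that every packing $X$ with $\gamma(X)>\gamma(N)$ has the form $S^+$. Such an $X$ is not a subset of $N$, so it contains a large item $n+k$. Let $S=X\setminus\{n+k\}$.

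*At most $k$ small items are packed.* The set $S$ must fit in the room $r_k$. By (2.2), every other large item weighs more than $r_k$, and so does every set of $k+1$ small items. Hence $S\subseteq N$ and $|S|\le k$.

*At most $n-k$ small items are left out.* Cancelling $\gamma(S)$ in $\gamma(N)<\gamma(X)$ gives $\gamma(N\setminus S)<(n-k+1)C+q$. As $k\le m$, any $n-k+1$ small items have total profit at least $(n-k+1)C+q$. Hence $|N\setminus S|\le n-k$.

Therefore $|S|=k$ and $X=S^+$. The statement on optimal packings follows by taking $V\ge z$. ∎

For comparison, [3] verifies five properties of SKP. The first three concern weights and correspond to our weight identity and first count. The last two exclude sets with too few small items and sets with no large item, each by a separate estimate against a reference solution. The second and fifth are further divided according to whether $A$ or $C$ vanishes. Here the one inequality $\gamma(X)>\gamma(N)$ both supplies the large item and bounds the number of items left out. Neither vanishing constants nor $m<n$ need separate treatment.

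**Example.** Take the instance of [3], with $a=(2,2,2)$, $c=(2,3,4)$, $b=(5,4,3)$, $m=3$ and $L=7$. Then $A=2$, $B=20$, $C=1$, $q=2$ and $P=6$, and SKP is as follows.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\alpha_i$ | 4 | 4 | 4 | 13 | 12 | 11 |
| $\gamma_i$ | 3 | 4 | 5 | 5 | 4 | 3 |

Item 5 leaves room 8, so at most two small items can join it. Its profit is 4, so a packing that contains it and exceeds $\gamma(N)=12$ leaves out at most one small item. The optimum $\{2,3,5\}$, of profit $P+7$, is of this kind.

Iida and Uno also describe their coefficients as the smallest possible, having chosen each constant as the least that their estimates allow. This cannot be read as minimality on every instance. The proof above uses $B$ only through (2.2), so in the Example, where $(r_1,r_2,r_3)=(7,8,9)$, the value $B=18$ works as well. The following is a precise form of their claim, relative to the requirements they impose. It is not needed for the Theorem.

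**Proposition.** *Let $m=n$. Form an instance by (2.1) from integers $A'\ge0$, $B'$, $C'\ge0$, $q'$ in place of $A,B,C,q$, and put $P'=(n+1)C'+q'$. Suppose that*

1. *no packing contains two large items, or an item $n+k$ and more than $k$ small items;*
2. *the set $N$, and every set consisting of an item $n+k$ and fewer than $k$ small items, has profit less than $P'+L$.*

*Then $A'\ge A$ and $C'\ge C$. If $b$ is constant, then $B'\ge B$ and no weight is smaller than in SKP. If $C>0$, then no profit is smaller than in SKP.*

*Proof.* For $k<n$, item $n+k$ does not fit with the $k+1$ lightest small items. This says $A'>b(k)-\operatorname{amin}(k+1)$, so $A'\ge A$. Items $2n-1$ and $2n$ do not fit together, so $B'>(2n-1)A'+b(n-1)+b(n)$. For constant $b$ this gives $B'-B\ge(2n-1)(A'-A)$. Hence $B'-kA'\ge B-kA$ for $0\le k\le n$, which proves the claims on capacity and weights.

Item $2n$ with the $n-1$ most profitable small items has profit $P'-C'+c(N)-q<P'+L$, so $C'\ge C$. The condition on $N$ gives $C'+q'\ge c(N)-L+1$, and the right side equals $C+q$ when $C>0$. In that case $(n-k)C'+(C'+q')\ge\gamma_{n+k}$ for every $k$. ∎

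For each $n\ge2$, the instance $a_i=c_i=1$, $b\equiv2$, $L=1$ has $A=1$ and $C=n-1>0$. On it, all coefficients of the basic reduction are simultaneously minimal under these requirements. In particular, neither the multiplier $2n-1$ in $B$ nor the multiplier $n+1$ in $P$ can be lowered in general while keeping the requirements and the other constants.

Finally, the proof of the Theorem also covers the older reduction of [4], under the harmless normalization $b(k)\le a(N)$. Its constants $A=a(N)$, $B=3nA$ and $C=c(N)$ are nonnegative and satisfy (2.2) with $m=n$ and $L=0$, which is all the proof uses. Its large items have profits $(2n+1-k)C$, each exceeding the value in (2.1) by the same amount $nC-q$. A packing of profit above $\gamma(N)$ contains exactly one large item, by the weight step. The correspondence therefore holds for all $V\ge0$, with $(2n+1)C$ in place of $P$.
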